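\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\def\mR{{\mathbb R}}
\def\mZ{{\mathbb Z}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mQ{{\mathbb Q}}
\def\cG{{\mathcal G}}
\def\cN{{\mathcal N}}
\def\sH{{\mathsf H}}
\def\sP{{\mathsf P}}
\def\eps{\varepsilon}
\def\one{{\mathbf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\ }

\begin{document}

\title{Planted decoding reduces to the negative Hopfield model\\ at small constant loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\textbf{Abstract}}\medskip

We study the \emph{negative} Hopfield ($-$Hop) model: minimize $\xi=\|Gx\|_2/n$ over $x\in\{\pm1\}^n$, where $G\in\mR^{m\times n}$ is Gaussian and the load $\alpha=m/n$ is constant. For small $\alpha$, rounding a linear program reaches $\xi\le\alpha+o(1)$, while the ground state lies below $2\sqrt\alpha\,2^{-1/\alpha}$. To our knowledge, all earlier evidence for this gap at constant load concerns restricted classes of algorithms. We give a reduction that applies to \emph{every} algorithm. For $\eta\in(0,1]$ and small $\alpha$, a routine that reaches $\xi\le\alpha^{1+\eta}$ solves a \emph{planted} problem in $\exp(O(\alpha^{\eta/4})m)$ calls. That problem is continuous learning with errors, with constant parameters and linearly many samples.

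The reduction is unconditional. To deduce hardness we assume an explicit exponential-time hypothesis for the planted problem. The hypothesis is unproved, and we support it with a low-degree lower bound. Under it, the time needed to reach $\alpha^{1+\eta}$ is $\exp(\alpha^{1+o(1)}n)$ as $\alpha\to0$. Likewise, the symmetric binary perceptron with small margin $\kappa$ needs exponential time at all densities above $\kappa^{2-\eta}$. For $m\le n\le\mathrm{poly}(m)$, the same reduction shows that reaching $\|Gx\|_2=o(\sqrt m)$ in time $2^{o(m)}$ would give subexponential quantum algorithms for worst-case lattice problems. The square case $\alpha=1$ is not covered.

\medskip\noindent\textbf{Index Terms: Hopfield models; Computational gaps; Average-case reductions; Continuous learning with errors}.

\section{Introduction}

Let $G\in\mR^{m\times n}$ have independent standard normal entries. We consider
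\begin{equation}\label{eq:hop}
\min_{x\in\{\pm1\}^n}\ \xi(x),\qquad \xi(x)\triangleq\frac{\|Gx\|}{n},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Equivalently, one maximizes the negative semi-definite form $-x^TG^TGx$ over the binary cube. This is the ground state problem of the negative Hopfield ($-$Hop) model. It is also the $\ell_2$ version of random vector balancing and of the symmetric binary perceptron (SBP).

Stojnic \cite{Sto25} asks whether Hopfield ground state energies can \emph{typically} be approximated within a factor close to one. For $m=n$ he reports that a Controlled Loosening-up (CLuP) algorithm gives $\xi\approx0.33$, against a predicted optimum of $0.3281$, and he concludes that the problem is easy for practical purposes. He also recalls that CLuP was designed for \emph{planted} problems such as MIMO detection \cite{Sto19}, and remarks that the non-planted setting is the harder one.

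We prove a version of that remark and use it to address the approximation question at small loads $\alpha=m/n$. Comparing the two settings is difficult because (\ref{eq:hop}) hides nothing. At the energies of interest it has exponentially many solutions, and an algorithm may return whichever it likes. We show that any algorithm that beats linear programming by a factor $\alpha^{\eta}$ can nevertheless be turned into a decoder for a planted problem. The exponent of the decoder's overhead tends to zero polynomially with $\alpha$.

\section{Negative Hopfield ($-$Hop) model --- basics, prior work, and contributions}

Algorithms are randomized. Real arithmetic, elementary functions, and Gaussian and uniform sampling have unit cost. The letters $c,C$ denote positive absolute constants, which may change from line to line.

An \emph{$(m,n,R)$-solver} takes $G\in\mR^{m\times n}$ and returns $x\in\{\pm1\}^n$. When $G$ is standard Gaussian, it must satisfy $\|Gx\|\le R$ with probability at least $1/2$. Nothing else is assumed about it. With $n=\lceil m/\alpha\rceil$, define
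\[
\sH(\alpha,\xi)\triangleq\inf\{h>0:\ \text{some algorithm is an $(m,n,\xi n)$-solver of cost $\le e^{hm}$ for all large $m$}\}.
\]

In the planted problem, an unknown $y\in\mR^m$ with $\|y\|\le\gamma$ is observed through $N$ independent samples
\begin{equation}\label{eq:planted}
a_i\sim\cN(0,I_m),\qquad b_i=\ip{a_i}{y}+\beta z_i \pmod{2\pi},\qquad z_i\sim\cN(0,1).
\end{equation}
The parameters $\gamma$ and $\beta$ are known. An \emph{$(m,N,\gamma,\beta)$-decoder} sees $(a_i,b_i)_{i\le N}$. For every such $y$, it returns $\hat y$ with $\|\hat y-y\|\le1/10$ with probability at least $0.9$. Define
\[
\sP(K,\gamma,\beta)\triangleq\inf\{h>0:\ \text{some algorithm is an $(m,\lceil Km\rceil,\gamma,\beta)$-decoder of cost $\le e^{hm}$ for all large $m$}\}.
\]

Problem (\ref{eq:planted}) is the search form of continuous learning with errors (CLWE) \cite{BRST}. It is also a detection problem of MIMO type. Let $A=[a_1,\dots,a_N]$, and let the rows of $H$ be an orthonormal basis of $\ker A$. Then $Hb=2\pi Hk+\beta Hz$ is a noisy underdetermined system in an unknown $k\in\mZ^N$.

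When $\beta\le1\le\gamma$ and $K\ge C\log(2\gamma)$, the problem is solvable by exhaustive search. Indeed,
\begin{equation}\label{eq:cos}
\mE\cos(b_i-\ip{a_i}{y'})=e^{-(\|y-y'\|^2+\beta^2)/2}.
\end{equation}
By Hoeffding's inequality it suffices to maximize the empirical version of (\ref{eq:cos}) over a $\frac1{20}$-net of the ball, so $\sP\le\log(1+40\gamma)$. Our hypothesis says that the exponent cannot be made polynomially small in $K$.

\begin{hypothesis}\label{hyp}
For every $a>0$ and all sufficiently large $K$, one has $\sP(K,K^a,1/K)\ge K^{-a}$.
\end{hypothesis}

\subsection{Prior work}

\head{Theoretical aspects:}
Variational formulas were recently given for the positive Hopfield free energy \cite{CCM,Ali} and for orthogonally invariant Ising models \cite{OAI}. They do not address running times. For $-$Hop we need only a consequence of the SBP capacity theorem \cite{APZ,PX,ALS}. That theorem states that if $m/n\to\alpha$ and $\mP(|\cN(0,1)|\le\kappa)>2^{-1/\alpha}$, then with high probability some $x\in\{\pm1\}^n$ has $\|Gx\|_\infty\le\kappa\sqrt n$. Since $\mP(|\cN(0,1)|\le\kappa)>\kappa/2$ for $\kappa\le1$, for every $\alpha\le1$ we have
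\begin{equation}\label{eq:gs}
\min_{x\in\{\pm1\}^n}\|Gx\|\le 2\cdot2^{-1/\alpha}\sqrt{mn}\quad\text{with high probability.}
\end{equation}
The analogous statement for $m=o(n)$ is in \cite{TMR}.

\head{Algorithmic aspects:}
Rounding a vertex of a linear program, as in \cite{BF}, gives $\xi\le\alpha+o(1)$. Discrepancy algorithms \cite{LM,BS} solve the SBP at densities of order $\kappa^2$, which is the same scale. Overlap gap arguments exclude stable algorithms above density $C\kappa^2\log(1/\kappa)$ \cite{GKPX}. Huang, Sellke and Sun \cite{HSS} determine exactly what Lipschitz algorithms can achieve. These lower bounds are unconditional, but they say nothing about other algorithms.

The closest earlier work is that of Vafa and Vaikuntanathan \cite{VV}. Assuming worst-case hardness of lattice problems, they exclude all polynomial-time algorithms that reach SBP margin $(m/n)^{1/2+\eta}$. Their reduction takes $n$ polynomially larger than $m$. Bogdanov, Rosen, Vafa and Vaikuntanathan \cite{BRVV} treat an integer-valued variant through CLWE. Such reductions need solutions so short that a single one is informative. At constant load no such solution exists, since a union bound gives $\|Gx\|=\Omega(m)$ for every $x\in\{\pm1\}^n$.

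We borrow several ideas from lattice theory. Decoding by averaging characters over many short dual vectors goes back to Aharonov and Regev \cite{AR}; see also \cite{DRS}. Hiding Gaussian randomness from an oracle is central to \cite{MR}. Generating many samples from few by taking random sums appears in \cite{Lyu}. The new difficulty is that an arbitrary solver must be called exponentially often on only $O(m)$ samples, and an exponentially small Fourier coefficient of its output must be controlled from \emph{both} sides.

\subsection{Our contributions}\label{sec:cont}

Fix a solver, a radius $\gamma\ge1/10$, and a small $\eps>0$. Set
\[
\bar\beta=\sqrt{\eps m/n},\qquad \tau=\bar\beta/\gamma,\qquad \rho=\sqrt{1-\tau^2},
\]
and suppose $\beta\le\bar\beta$. A \emph{call} draws a uniform injection $\pi:[n]\to[N]$ and fresh vectors $v_j\sim\cN(0,I_m)$. It runs the solver on the matrix $G$ with columns $g_j=\rho a_{\pi(j)}+\tau v_j$ and obtains $x$. It returns $\chi=\one\{\|Gx\|\le R\}$ and the vector $X\in\{0,\pm1\}^N$ with $X_{\pi(j)}=x_j$ and zeros elsewhere. The matrix $G$ is exactly standard Gaussian, and the call never looks at $b$.

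\medskip\noindent\textbf{\emph{One round of the decoder:}}
\begin{enumerate}
\item Draw $t$ uniformly from $[8\gamma,9\gamma]$, $s$ uniformly from $[\bar\beta,2\bar\beta]$, and $z'\sim\cN(0,I_N)$. Put
\[
b'=b+tA^Te_1+\sqrt{s^2-\beta^2}\,z'.
\]
\item Let $B=\lceil256m^3e^{424\eps m}\rceil$. For $l=1,\dots,B$, make two independent calls $(\chi,X)$ and $(\chi',X')$, draw $w_l\sim\cN(0,\gamma^2I_m/m)$, and put
\[
d_l=\chi\chi'\cos\ip{b'-A^Tw_l}{X-X'}.
\]
\item Output
\begin{equation}\label{eq:est}
\hat y=\frac{1+2\eps}{2\eps}\cdot\frac{\sum_l d_lw_l}{\sum_l d_l}-te_1 .
\end{equation}
\end{enumerate}

Our results are the following.
\begin{itemize}
\item Iterating (\ref{eq:est}) on fresh samples decodes $y$ with $e^{O(\eps m)}\mathrm{poly}(m)$ calls, provided $R\le c\eps^2m/\gamma$ and the noise and sample size are as in Theorem \ref{thm:main}. No hardness assumption is used.
\item Under Hypothesis \ref{hyp}, this determines the complexity of $-$Hop at small constant loads to the accuracy shown in Table \ref{tab}. It also shows that the exponent $2$ in the SBP density $\kappa^2$ is optimal for all subexponential algorithms (Theorem \ref{thm:const}).
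\item For polynomial aspect ratios the hypothesis can be replaced by exponential worst-case hardness of lattice problems, at the level $\|Gx\|=o(\sqrt m)$ (Theorem \ref{thm:lat}).
\item A failure of Hypothesis \ref{hyp} would contradict the low-degree prediction for an explicit detection problem (Theorem \ref{thm:ld}).
\end{itemize}

\begin{table}[h]
\caption{Time needed for $-$Hop at small constant load. Here $\eta>0$ is fixed and $o(1)$ refers to $\alpha\to0$.}\label{tab}
\centering\medskip
\begin{tabular}{||l||l||l||}\hline\hline
target & time & status\\ \hline\hline
any $\xi>\alpha$ & polynomial & unconditional\\ \hline
$\xi=\alpha^{1+\eta}$ & at most $\exp(\alpha^{1+o(1)}n)$ & unconditional\\ \hline
$\xi\le\alpha^{1+\eta}$ & at least $\exp(\alpha^{1+o(1)}n)$ & under Hypothesis \ref{hyp}\\ \hline\hline
\end{tabular}
\end{table}

\section{Connecting the $-$Hop model and planted decoding}

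\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $m\le n$, $\gamma\ge1$ and $0<\eps\le c$, and suppose that
\[
R\le\frac{c\eps^2m}{\gamma},\qquad \beta\le\sqrt{\frac{\eps m}{n}},\qquad N\ge\frac{C\gamma n^2}{\eps^2m},\qquad m\ge\frac{C\gamma}{\eps^2}.
\]
Then every $(m,n,R)$-solver yields an $(m,N,\gamma,\beta)$-decoder. The decoder calls the solver at most $Cm^4e^{C\eps m}$ times and performs $\mathrm{poly}(N)$ further operations per call.
\end{theorem}

The proof compares the characteristic function of $AX$, for a fixed sample matrix $A$, with a Gaussian one. The solver cannot see which part of its input is the added noise. This bounds the ratio of the two functions from above, even at complex arguments. The ratio is analytic and is not small at the origin, so the upper bound forces a lower bound at most points. The random $t$ and $s$ ensure that we evaluate it at such points.

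\subsection{Analysis of the reduction}

We first analyze one round. Until the end of Lemma \ref{lem:round}, assume $m\le n$, $\gamma\ge1/10$, $\beta\le\bar\beta$, and
\begin{equation}\label{eq:ass}
\frac1m\le\theta\le\eps\le10^{-4},\qquad \gamma R\le\theta m,\qquad N\ge\frac{n^2}{\theta m}.
\end{equation}
In particular $\tau<1$ and $n/N\le\theta$. We may assume that the solver first multiplies its input on the left by a fresh Haar orthogonal matrix. This does not change its success probability, and the law of its output then depends only on $G^TG$.

Let $z\sim\cN(0,I_N)$ be independent of $A$. For $u\in\mR^m$, $s\ge0$ and $\zeta\in\mathbb C$, put $\sigma^2=\tau^2\|u\|^2+s^2$ and
\begin{equation}\label{eq:psi}
\psi_{u,s}(\zeta)\triangleq e^{\zeta^2n\sigma^2/2}\ \mE\left[\chi\, e^{i\zeta\ip{A^Tu+sz}{X}}\,\middle|\,A,z\right],\qquad \psi(u,s)\triangleq\psi_{u,s}(1).
\end{equation}
Since $X$ takes finitely many values, $\psi_{u,s}$ is entire. For $\lambda\ge0$ we have $\psi_{u,s}(\lambda)=\psi(\lambda u,\lambda s)$.

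The value $\psi_{u,s}(0)=\mE[\chi|A]$ is a $U$-statistic of order $n$ in $a_1,\dots,a_N$. Its kernel takes values in $[0,1]$ and has mean at least $1/2$. By Hoeffding's variance bound \cite{Hoe}, its variance is at most $n/(4N)$. Hence
\begin{equation}\label{eq:G}
\cG\triangleq\{\mE[\chi|A]\ge1/4\}\quad\text{satisfies}\quad\mP(\cG^c)\le4n/N\le4\theta .
\end{equation}

\begin{lemma}[Upper bound]\label{lem:up}
If $\|u\|\le12\gamma$, $0\le s\le2\bar\beta$ and $|\zeta|\le5$, then $\mE|\psi_{u,s}(\zeta)|^4\le e^{C\theta m}$.
\end{lemma}

\begin{proof}
Note that $\sigma^2\le148\bar\beta^2\le1$. Take four calls, indexed by $k=1,\dots,4$, that are independent given $A$. With $\zeta_1=\zeta_2=\zeta$ and $\zeta_3=\zeta_4=-\bar\zeta$,
\begin{equation}\label{eq:four}
\mE|\psi_{u,s}(\zeta)|^4=\mE\prod_{k=1}^4\chi^k\exp\left(i\zeta_k\ip{A^Tu+sz}{X^k}+\zeta_k^2n\sigma^2/2\right).
\end{equation}
Let $h_j^k=\tau a_{\pi^k(j)}-\rho v_j^k$. This vector is standard Gaussian and independent of $g^k_j$, and $a_{\pi^k(j)}=\rho g_j^k+\tau h_j^k$. Therefore
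\[
\ip{A^Tu+sz}{X^k}=\rho\ip{u}{G^kx^k}+\sum_{j=1}^n x_j^kY_j^k,\qquad Y_j^k\triangleq\tau\ip{u}{h_j^k}+sz_{\pi^k(j)}\sim\cN(0,\sigma^2).
\]

Condition on the four injections. Call a pair $(k,j)$ \emph{private} if no other call uses the index $\pi^k(j)$. The private variables $Y_j^k$ are independent of each other. They are also jointly independent of the four inputs $G^k$, of the solver's internal randomness, and of the remaining $Y$'s. We can therefore integrate them out with all $x^k$ and $\chi^k$ held fixed. Since $x_j^k=\pm1$, each contributes
\[
\mE\exp\left(i\zeta_kx_j^kY_j^k+\zeta_k^2\sigma^2/2\right)=1 .
\]

We bound the remaining factors in absolute value. On $\{\chi^k=1\}$ we have $|\zeta_k\ip{u}{G^kx^k}|\le60\gamma R\le60\theta m$. So (\ref{eq:four}) is at most
\[
e^{240\theta m}\ \mE\prod_{(k,j)\text{ not private}}e^{5|Y_j^k|+25/2}.
\]
Group these factors by the index $\pi^k(j)$. Given the injections, different groups are independent. Each group has at most four factors, so by H\"older's inequality its expectation is at most $C_1\triangleq e^{50}\mE e^{20|\cN(0,1)|}$.

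Let $J$ be the number of groups, and reveal the $4n$ indices one at a time. Each coincides with an index of an earlier call with conditional probability at most $3n/(N-n)\le6n/N$, and $J$ is at most the number of coincidences. Thus
\[
\mE C_1^J\le(1+6C_1n/N)^{4n}\le e^{24C_1n^2/N}\le e^{24C_1\theta m}.\qedhere
\]
\end{proof}

The next lemma is a classical consequence of the Poisson--Jensen formula.

\begin{lemma}\label{lem:pj}
Let $\varphi$ be entire, with $\varphi(0)\ne0$ and $\log|\varphi|\le M$ on $\{|\zeta|\le4\}$. Then
\[
\int_0^1(M-\log|\varphi(\lambda)|)\,d\lambda\le5\,(M-\log|\varphi(0)|).
\]
\end{lemma}

\begin{proof}
In the disc $|\zeta|<4$ we have $M-\log|\varphi(\zeta)|=U(\zeta)+\sum_w g(\zeta,w)$. Here $U\ge0$ is harmonic, $w$ runs over the zeros of $\varphi$ in the disc, and
\[
g(\zeta,w)=\log\left|\frac{16-\bar w\zeta}{4(\zeta-w)}\right|\ge0.
\]
Let $\lambda\in[0,1]$. Harnack's inequality in the disc of radius $2$ gives $U(\lambda)\le3U(0)$, and also $g(\lambda,w)\le3g(0,w)$ when $|w|\ge2$. When $|w|<2$,
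\[
\int_0^1g(\lambda,w)\,d\lambda\le\int_0^1\log\frac5{|\lambda-w|}\,d\lambda\le1+\log10\le5\log2\le5g(0,w).
\]
Summing these bounds proves the lemma.
\end{proof}

Write $\log^\pm=\max(0,\pm\log)$. For orthogonal $Q$, replacing $(A,u)$ by $(QA,Qu)$ changes neither $\cG$ nor $\psi(u,s)$, because the solver is rotation invariant. Hence
\[
\Lambda(r,s)\triangleq\mE\left[\one_\cG\log^-|\psi(u,s)|\right]
\]
depends on $u$ only through $r=\|u\|$.

\begin{lemma}[Lower bound]\label{lem:low}
The average of $\Lambda$ over $[0,12\gamma]\times[0,2\bar\beta]$ is at most $C\theta m$.
\end{lemma}

\begin{proof}
Fix $(r,s)$ in the rectangle and $u$ with $\|u\|=r$. Let $M=\max_{|\zeta|\le4}\log^+|\psi_{u,s}(\zeta)|$. The sub-mean value inequality on unit discs gives
\[
e^{4M}\le1+\frac1\pi\int_{|\zeta|\le5}|\psi_{u,s}(\zeta)|^4\,d^2\zeta.
\]
By Lemma \ref{lem:up}, Jensen's inequality and $\theta m\ge1$, we get $\mE M\le C\theta m$.

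On $\cG$ we have $\psi_{u,s}(0)\ge1/4$. Also $\log^-|\psi_{u,s}|\le M-\log|\psi_{u,s}|$ on $[0,1]$. Lemma \ref{lem:pj} therefore gives
\[
\int_0^1\Lambda(\lambda r,\lambda s)\,d\lambda\le5(\mE M+\log4)\le C\theta m .
\]
Rescale the rectangle to the unit square. It is covered by the images of $(\lambda,v)\mapsto(\lambda,\lambda v)$ and $(\lambda,v)\mapsto(\lambda v,\lambda)$ for $\lambda,v\in[0,1]$. Both Jacobians have absolute value $\lambda\le1$, and $\Lambda\ge0$. Integrating the last display over $v$ finishes the proof.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
There is an absolute constant $C_2\ge1$ such that, for every $y$ with $\|y\|\le\gamma$, the estimator (\ref{eq:est}) satisfies $\mP(\|\hat y-y\|>\gamma/2)\le C_2\theta/\eps^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the idealized estimator.} Put $y'=y+te_1$, so that $\|y'\|\le10\gamma$. Then $b'=A^Ty'+sz \pmod{2\pi}$, where $z$ is standard Gaussian and independent of $(A,t,s)$. Condition on $(A,z,t,s)$ and let
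\[
F(w)=\mE\left[\chi e^{i\ip{b'-A^Tw}{X}}\,\middle|\,A,z,t,s\right].
\]
The reduction modulo $2\pi$ has no effect, because $X$ is an integer vector. By (\ref{eq:psi}) and $n\tau^2=\eps m/\gamma^2$,
\[
|F(w)|^2=e^{-ns^2}\,e^{-\eps m\|y'-w\|^2/\gamma^2}\,|\psi(y'-w,s)|^2 .
\]
Let $\nu=\cN(0,\gamma^2I/m)$. The conditional means of $d_l$ and $d_lw_l$ are
\[
D=\int|F|^2\,d\nu,\qquad V=\int w|F(w)|^2\,\nu(dw).
\]
Completing the square gives $e^{-\eps m\|y'-w\|^2/\gamma^2}\nu(dw)=Z_0\,\nu_0(dw)$, where
\[
\nu_0=\cN\left(\frac{2\eps y'}{1+2\eps},\frac{\gamma^2I}{m(1+2\eps)}\right),\qquad
Z_0=(1+2\eps)^{-m/2}\exp\left(-\frac{\eps m\|y'\|^2}{\gamma^2(1+2\eps)}\right)\ge e^{-101\eps m}.
\]
For $p\in\{2,4\}$ let $Z_p=\int|\psi(y'-w,s)|^p\,\nu_0(dw)$. On $\cG$ we have $Z_2>0$. Since $ns^2\le4\eps m$,
\begin{equation}\label{eq:D}
D\ge e^{-105\eps m}Z_2 .
\end{equation}

The ratio $V/D$ is the mean of the probability measure $\nu_1(dw)=Z_2^{-1}|\psi(y'-w,s)|^2\nu_0(dw)$. Jensen's inequality gives $\mathrm{KL}(\nu_1\|\nu_0)\le\log(Z_4/Z_2^2)$. By the entropy inequality applied to linear functions, the squared distance between the means of $\nu_1$ and $\nu_0$ is at most $\frac{2\gamma^2}{m(1+2\eps)}\mathrm{KL}(\nu_1\|\nu_0)$. So $\tilde y\triangleq\frac{1+2\eps}{2\eps}\frac VD-te_1$ satisfies
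\begin{equation}\label{eq:err}
\|\tilde y-y\|^2\le\frac{\gamma^2}{\eps^2m}\left(\log^+Z_4+2\log^-Z_2\right).
\end{equation}

\emph{Step 2: bounding $Z_4$ and $Z_2$.} Under $\nu_0$ we can write
\[
u\triangleq y'-w=\frac{y+te_1}{1+2\eps}+\omega,\qquad\omega\sim\cN\left(0,\frac{\gamma^2I}{m(1+2\eps)}\right),
\]
with $\omega$ independent of $(A,z,t,s)$. The event $\Omega=\{\|\omega\|\le2\gamma\}$ has probability at least $1-e^{-m/2}$. On it, $\|u\|\le12\gamma$, so Lemma \ref{lem:up} applies. Off it, we use the trivial bound
\[
|\psi(u,s)|^4\le e^{2n\sigma^2}\le\exp\left(408\eps m+4\eps m\|\omega\|^2/\gamma^2\right).
\]
By the Cauchy--Schwarz inequality and $\eps\le10^{-4}$,
\[
\mE Z_4\le e^{C\theta m}+e^{-m/4}e^{408\eps m}(1-16\eps)^{-m/4}\le e^{C\theta m}+1 .
\]
Thus $\mE\log^+Z_4\le C\theta m$.

Now fix $\omega\in\Omega$. For every $t\in[8\gamma,9\gamma]$ the first coordinate of $u$ satisfies $u_1\ge4\gamma$. Hence
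\[
\frac{d\|u\|}{dt}=\frac{u_1}{(1+2\eps)\|u\|}\ge\frac14.
\]
It follows that $(\|u\|,s)$ has a density at most $4/(\gamma\bar\beta)$, supported in the rectangle of Lemma \ref{lem:low}. This pair is independent of $(A,z)$, so $\mE[\one_\cG\log^-|\psi(u,s)|\mid\omega]\le C\theta m$. Restricting the integral $Z_2$ to $\Omega$ and applying Jensen's inequality gives
\[
\log^-Z_2\le\log2+2\,\mE_\omega\left[\log^-|\psi(u,s)|\,\middle|\,\Omega\right].
\]
Thus $\mE[\one_\cG\log^-Z_2]\le C\theta m$.

Combine these two bounds with (\ref{eq:G}), (\ref{eq:D}), (\ref{eq:err}) and Markov's inequality. Outside an event of probability $C\theta/\eps^2$,
\begin{equation}\label{eq:good}
\|\tilde y-y\|\le\gamma/4\qquad\text{and}\qquad D\ge e^{-106\eps m}.
\end{equation}

\emph{Step 3: sampling error.} Let $\hat D$ and $\hat V$ be the empirical means of $d_l$ and $d_lw_l$, and let $\Delta=(B\theta)^{-1/2}$. We have $|d_l|\le1$ and $\mE\|w_l\|^2=\gamma^2$. By Chebyshev's inequality, $|\hat D-D|\le\Delta$ and $\|\hat V-V\|\le\gamma\Delta$ outside an event of probability $2\theta$.

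On (\ref{eq:good}), the choice of $B$ and $\eps\ge\theta\ge1/m$ give $\Delta\le\eps D^2/16$. Since $D\le1$ and $\|V\|\le\gamma$,
\[
\|\hat y-\tilde y\|\le\frac1\eps\left\|\frac{\hat V}{\hat D}-\frac VD\right\|\le\frac{4\gamma\Delta}{\eps D^2}\le\frac\gamma4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\theta=\eps^2/(20C_2)$, and let $k$ be the least integer with $2^{-k}\gamma\le1/10$. For $j=0,\dots,k-1$, run one round with $\gamma_j=2^{-j}\gamma$ and $\theta_j=2^{-j}\theta$ on $\lceil n^2/(\theta_jm)\rceil$ fresh samples. Before each round, subtract $\ip{a_i}{\hat y}$ from its labels, where $\hat y$ is the sum of the earlier outputs. The secret in that round is then $y-\hat y$.

Since $2^j<10\gamma$, the assumptions of the theorem imply (\ref{eq:ass}) in every round, for suitable $c$ and $C$. By Lemma \ref{lem:round}, every round halves the bound on the error, except with total probability $\sum_jC_2\theta_j/\eps^2\le1/10$. The rounds use at most $40\gamma n^2/(\theta m)\le N$ samples and $2kB\le Cm^4e^{C\eps m}$ calls.
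\end{proof}

\subsection{Concrete consequences}

We first specialize to constant loads.

\begin{theorem}\label{thm:const}
Fix $\eta\in(0,1]$. For all sufficiently small $\alpha$ the following hold unconditionally.
\begin{enumerate}
\item[(a)] $\sH(\alpha,\xi)=0$ for every $\xi>\alpha$, and $\sH(\alpha,\alpha^{1+\eta})\le C\log(1/\alpha)$.
\item[(b)] With $K=\alpha^{-4}$, one has $\sH(\alpha,\alpha^{1+\eta})\ge\sP(K,K^{\eta/32},1/K)-C\alpha^{\eta/4}$.
\end{enumerate}
If Hypothesis \ref{hyp} holds, then in addition:
\begin{enumerate}
\item[(c)] $\sH(\alpha,\alpha^{1+\eta})=\alpha^{o(1)}$ as $\alpha\to0$. In particular, for small $\alpha$, no $e^{o(n)}$-time algorithm finds a configuration within a factor $2^{1/(2\alpha)}$ of the ground state with probability $2/3$.
\item[(d)] For all sufficiently small $\kappa$ and all $\alpha\ge\kappa^{2-\eta}$, no $e^{o(n)}$-time algorithm finds $x\in\{\pm1\}^n$ with $\|Gx\|_\infty\le\kappa\sqrt n$ with probability $1/2$, where $m=\lfloor\alpha n\rfloor$.
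\end{enumerate}
\end{theorem}

\begin{proof}
(a) Both bounds are standard, and we include them for comparison. A vertex of $\{x\in[-1,1]^n:Gx=0\}$ can be found in polynomial time and has at most $m$ fractional coordinates. Rounding these by the method of conditional expectations gives $\|Gx\|^2\le m\max_j\|g_j\|^2$. With high probability this is $(1+o(1))m^2$, which proves the first claim.

For the second, let $L=\lceil(\frac12+\eta)\log_2\frac1\alpha\rceil+2$. Split the columns into $\lfloor1/(\alpha L)\rfloor$ blocks of nearly equal size. The limiting load of each block lies in $[\frac1{2L},\frac1L]$. Minimize over each block exhaustively, in time $2^{2Lm+o(m)}$. Then choose the overall sign of each block in turn so that its inner product with the running sum is nonpositive. By (\ref{eq:gs}), with high probability $\|Gx\|\le2^{1-L}\sqrt{mn}\le\alpha^{1+\eta}n$.

(b) Take $\gamma=K^{\eta/32}=\alpha^{-\eta/8}$, $\beta=1/K$ and $\eps=\alpha^{\eta/4}$. Since $n\le2m/\alpha$, for small $\alpha$ we have
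\[
R=\alpha^{1+\eta}n\le2\alpha^\eta m\le c\alpha^{5\eta/8}m=\frac{c\eps^2m}\gamma,\qquad
\frac{C\gamma n^2}{\eps^2m}\le4C\alpha^{-2-5\eta/8}m\le Km,
\]
and $\beta^2=\alpha^8\le\eps m/n$. So Theorem \ref{thm:main} applies for all large $m$. It turns a solver of cost $e^{hm}$ into a decoder of cost $e^{(h+C\eps+o(1))m}$.

(c) Hypothesis \ref{hyp} and (b) give $\sH(\alpha,\alpha^{1+\eta})\ge\alpha^{\eta/8}-C\alpha^{\eta/4}\ge\alpha^\eta$ for small $\alpha$. The function $\sH$ is nonincreasing in $\xi$. Applying the same bound with any $\eta'\in(0,\eta]$ therefore gives $\sH(\alpha,\alpha^{1+\eta})\ge\alpha^{\eta'}$ for small $\alpha$. Together with (a), this is the first claim. By (\ref{eq:gs}), an approximation within $2^{1/(2\alpha)}$ would reach $\xi\le2\sqrt\alpha\,2^{-1/(2\alpha)}\le\alpha^{1+\eta}$ with probability $2/3-o(1)$. This proves the second claim.

(d) Let $\alpha_0=\kappa^{2-\eta}$. By appending fresh Gaussian rows, an algorithm for load $\alpha$ gives one for load $\alpha_0$. Its output satisfies $\xi\le\kappa\sqrt{\alpha_0}=\alpha_0^{1+\eta/(4-2\eta)}$, which (c) excludes.
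\end{proof}

A stronger hypothesis narrows the window further. Suppose that $\sP(K,\log K,1/K)\ge(\log K)^{-2}$ for all large $K$. Repeat the proof of (b) with $\gamma=\log K$ and with $\eps$ a small constant multiple of $(\log K)^{-2}$. This gives $\sH(\alpha,\alpha/\log^6(1/\alpha))>0$ for small $\alpha$.

Theorem \ref{thm:main} also allows its parameters to grow with $m$. We use the following result of Bruna, Regev, Song and Tang \cite{BRST}, restated in the scaling of (\ref{eq:planted}). Let $\gamma\ge\sqrt{8\pi m}$ and $0<\beta<1$, with $\gamma/\beta\le\mathrm{poly}(m)$. Consider the task of distinguishing samples (\ref{eq:planted}), with $y$ uniform on the sphere of radius $\gamma$, from samples with independent uniform labels. There is a polynomial-time quantum reduction to this task from worst-case GapSVP and SIVP in dimension $m$ with approximation factor $\tilde O(m/\beta)$.

\begin{theorem}\label{thm:lat}
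Let $m\le n=n(m)\le\mathrm{poly}(m)$. Suppose that some algorithm is an $(m,n,o(\sqrt m))$-solver of cost $2^{o(m)}$ for all large $m$. Then for every $\delta>0$, worst-case GapSVP and SIVP in dimension $m$ can be approximated within $\tilde O(mn)$ in quantum time $O(2^{\delta m})$.
\end{theorem}

\begin{proof}
Take $\gamma=\sqrt{8\pi m}$ and $\beta=1/n$. For every fixed small $\eps$, Theorem \ref{thm:main} applies for large $m$ with $N=\mathrm{poly}(m)$. Run the decoder, and accept if $\cos(b_i-\ip{a_i}{\hat y})$ averages at least $1/2$ over $m$ fresh samples. By (\ref{eq:cos}), this test accepts planted samples with probability at least $0.9-o(1)$. It accepts uniform labels with probability $o(1)$. It uses polynomially many samples and time $e^{C\eps m+o(m)}$. Choose $\eps$ small in terms of $\delta$ and apply the reduction of \cite{BRST}.
\end{proof}

Solutions with $\|Gx\|=o(\sqrt m)$ exist with high probability whenever $m\le(2-\eta)n/\log_2n$ for a fixed $\eta>0$ \cite{TMR}. So Theorem \ref{thm:lat} has content up to nearly linear numbers of rows.

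\subsection{Properties}

\head{Evidence for the hypothesis.}
The low-degree heuristic \cite{Hop,KWB} predicts that a detection problem needs time roughly $e^{D}$ when all statistics of degree $D$ fail. We cannot apply it directly to (\ref{eq:planted}). There the labels have a correlation of order $\gamma e^{-\gamma^2/2}$ with $\ip{a_i}{y}/\gamma$, which is tiny but detectable. We remove it by altering a tiny fraction of the labels.

Take densities on $\mR/2\pi\mZ$ relative to the uniform law, and let $p_\beta(b)=\sum_{k\in\mZ}e^{-k^2\beta^2/2}e^{ikb}$ be the density of the noise. For $Z\sim\cN(0,1)$ put
\[
\mu_0(b)=\mE\, p_\beta(b-\gamma Z)-1,\qquad\mu_1(b)=\mE\, Zp_\beta(b-\gamma Z).
\]
Their Fourier series show that both have mean zero and are $O(\gamma e^{-\gamma^2/2})$ uniformly in $b$. Let $p=e^{-\gamma^2/4}$. For large $\gamma$,
\[
q(b|z)=1-\frac{1-p}{p}\left(\mu_0(b)+\sqrt{\pi/2}\,\mathrm{sign}(z)\,\mu_1(b)\right)
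\]
is therefore a probability density in $b$.

Under $\mP_*$, draw $y$ uniformly on the sphere of radius $\gamma$ and generate samples by (\ref{eq:planted}). Then, independently with probability $p$, redraw each label from $q(\cdot\,|\ip{a_i}{y}/\gamma)$. Under $\mQ$, the labels are independent and uniform.

\begin{theorem}\label{thm:ld}
Let $K$ be sufficiently large, $\gamma\ge\log K$ and $\beta=1/K$, all fixed as $m\to\infty$. Let $N=\lceil Km\rceil$, and consider $\mP_*$ and $\mQ$ with $3N$ samples.
\begin{enumerate}
\item[(a)] Let $f$ be a sum of functions in $L^2(\mQ)$, each depending on at most $m/(64\log K)$ samples. Then
\[
|\mE_{\mP_*}f-\mE_\mQ f|^2\le\left(CKe^{-\gamma^2/2}+o(1)\right)\mathrm{Var}_\mQ f .
\]
\item[(b)] For every $h>\sP(K,\gamma,\beta)+CK\gamma^2e^{-\gamma^2/4}$, some test of cost $e^{hm}$ accepts with probability at least $0.9-o(1)$ under $\mP_*$ and with probability $o(1)$ under $\mQ$.
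\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given $y$, the likelihood ratio of one sample is $1+r(b,\ip ay/\gamma)$, where
\[
r(b,z)=(1-p)\left(p_\beta(b-\gamma z)-1-\mu_0(b)-\sqrt{\pi/2}\,\mathrm{sign}(z)\mu_1(b)\right).
\]
By construction, $\mE\,r(b,Z)=\mE\,Zr(b,Z)=0$ for each $b$. Let $Z,Z'$ be standard normal with correlation $\varrho$, and let $b$ be uniform. The Hermite expansion gives
\[
S(\varrho)\triangleq\mE\, r(b,Z)r(b,Z')=\sum_{j\ge2}\lambda_j\varrho^j,\qquad\lambda_j\ge0.
\]

The same expectation for the function $p_\beta(b-\gamma z)-1$ equals $\sum_{k\ne0}e^{-k^2(\beta^2+\gamma^2(1-\varrho))}$. For $\varrho\in(0,1]$, the square root of this quadratic form is a norm dominated by the $L^2$ norm. The triangle inequality thus gives $S(1/2)\le Ce^{-\gamma^2/2}$ and $S(1)\le CK$. Moreover, $|S(\varrho)|\le4\varrho^2S(1/2)$ for $|\varrho|\le1/2$, and $|S(\varrho)|\le S(1)$ always.

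Let $D=\lfloor m/(64\log K)\rfloor$. Let $\mathcal L$ be the projection of $d\mP_*/d\mQ$ onto the span of functions of at most $D$ samples. Let $\varrho$ now be the inner product of two independent uniform unit vectors in $\mR^m$. Splitting at $|\varrho|=1/2$,
\[
\|\mathcal L\|^2=\mE\sum_{d\le D}\binom{3N}dS(\varrho)^d\le\mE\, e^{12NS(1/2)\varrho^2}+2e^{-m/8}\left(\frac{CKN}{D}\right)^D .
\]
The moments of $m\varrho^2$ are at most those of $Z^2$, so the first term is at most $1+CKe^{-\gamma^2/2}$. For large $K$, the second is at most $2e^{-m/16}$. Since $\|\mathcal L-1\|^2=\|\mathcal L\|^2-1$, the Cauchy--Schwarz inequality proves (a).

(b) Enumerate all sets $I$ of at most $4pN$ of the first $2N$ samples. There are at most $\exp(CK\gamma^2e^{-\gamma^2/4}m)\le e^{N/16}$ of them. For each $I$, run the decoder on the first $N$ samples outside $I$ to obtain $\hat y_I$. Accept if, for some $I$, the average of $\cos(b_i-\ip{a_i}{\hat y_I})$ over the last $N$ samples is at least $1/2$.

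Under $\mQ$, each $I$ passes with probability at most $e^{-N/8}$ by Hoeffding's inequality. Under $\mP_*$, the set of redrawn labels among the first $2N$ is one of the enumerated sets with high probability. It is independent of the unaltered data. For this $I$ the decoder succeeds with probability at least $0.9$, and then (\ref{eq:cos}) shows that the test accepts with high probability.
\end{proof}

A failure of Hypothesis \ref{hyp} would therefore give, for some $a>0$ and arbitrarily large $K$, a test of cost $\exp(2K^{-a}m)$ for a problem on which degree $m/(64\log K)$ fails. This is evidence rather than proof, since the low-degree heuristic has exceptions. The relevant one for CLWE is lattice basis reduction, whose known guarantee needs exponentially small noise \cite{SZB}. Combinatorial methods in the style of \cite{KF} may well save slowly growing factors in the exponent. For this reason the hypothesis does not require $\sP$ to stay bounded away from zero.

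\head{Range of loads.}
Theorem \ref{thm:main} needs $\xi/\alpha$ to be below a small absolute constant. Such configurations exist only when $\alpha$ is small. Our results therefore neither confirm nor contradict the values reported in \cite{Sto25} for $\alpha=1$, and they say nothing about the positive model.

\section{Conclusion}

We showed that any algorithm that substantially outperforms linear programming on the $-$Hop model at a small constant load also decodes a planted problem, with an overhead whose exponent vanishes with the load. The reduction treats the algorithm as a black box, so no stability, locality or degree restriction is needed.

Under Hypothesis \ref{hyp}, the $-$Hop model is not typically easy at small loads. Energy $\alpha$ is reached in polynomial time, energy $\alpha^{1+\eta}$ takes time $\exp(\alpha^{1+o(1)}n)$, and the ground state is exponentially smaller in $1/\alpha$ than either. The same hypothesis places the threshold of subexponential algorithms for the symmetric binary perceptron at density $\kappa^{2+o(1)}$ as $\kappa\to0$.

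Two questions remain open. The first is whether the hypothesis can be replaced by a worst-case assumption at constant load, as Theorem \ref{thm:lat} does at vanishing loads for a lower energy. The second is whether a reduction of this kind exists for the square model.

\end{document}
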